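\documentclass[aps,11pt,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,mathtools,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\blacksquare$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\Large A short proof of the unextendible-entanglement bounds
on distilling perfect secret key}
\author{Claude}
\date{Autonomous unpublished manuscript}

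\begin{abstract}
Unextendibility limits the secret key that two parties can distill with
one-way communication. For finite-dimensional states and two-extendible
operations, Wang, Wang, and Wilde proved that unextendible entanglement
bounds both the overhead of distilling a perfect private state
probabilistically and the rate of distilling one with certainty. In this
paper, we give a short proof of both bounds in their full generality.
First, we derive a monogamy estimate for private states directly from the
definition of a secret key, without their normal form in terms of twisting
unitaries. Second, we read both bounds off a single measurement on the input
of the protocol. No monotonicity or additivity theorem for an entanglement
measure is used. Beyond linear algebra, the only input is that a measurement
cannot increase the quantum relative entropy, and the bound on the exact
rate does not need even this.
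\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A quantum system that is strongly entangled with one partner cannot be
equally entangled with a second one. This property, known as
unextendibility~\cite{Wer89,DPS04}, restricts secret key
distillation~\cite{MCL06} and quantum communication~\cite{KDWW19} when
classical messages travel in one direction only.

Wang, Wang, and Wilde~\cite{WWW24} quantified it by comparing a state
$\rho_{AB}$ with the states that Alice could simultaneously share with a
second Bob. The relative entropy and the min-relative entropy give two such
measures, $E^u$ and $E^u_{\min}$. Their theory leads to the bounds
\begin{equation}\label{eq:main}
K_{\mathrm{ov},2}(\rho_{AB},k)\ \ge\ \frac{k}{E^u(\rho_{AB})},
\qquad
K_{\text{2-EXT}}(\rho_{AB})\ \le\ E^u_{\min}(\rho_{AB})
\end{equation}
for finite-dimensional states~\cite[Theorems~23 and~24]{WWW24}. Here
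$K_{\mathrm{ov},2}$ is the average number of copies needed to obtain $k$
perfect private bits, and $K_{\text{2-EXT}}$ is the rate at which perfect
private bits can be obtained with certainty, both under two-extendible
operations. We regard~\eqref{eq:main} as the main theorem
of~\cite{WWW24}: its proof draws on the general theory developed there, and
the bounds on entanglement distillation follow from it.

The purpose of this work is to prove~\eqref{eq:main} directly from the
definitions. We proceed as follows:
\begin{enumerate}
\item We first show that if Alice and Bob hold a private state with $K$ key
values, then the state of Alice and a second Bob has weight at most $K^{-2}$
on its support (Section~\ref{sec:private}). The reason is that the product
of the two support projectors is an orthogonal sum of blocks, and each block
is a product of two operators of norm $K^{-1/2}$.

\item We then pull the support projectors of the outputs back through the
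protocol. This gives one measurement on the input, whose statistics imply
both bounds in~\eqref{eq:main} (Section~\ref{sec:key}).

\item Finally, we recover the consequences for entanglement distillation,
including the optimal overhead for erased states
(Sections~\ref{sec:ent} and~\ref{sec:example}).
\end{enumerate}
The monotonicity theorems of~\cite{WWW24} are not needed for any of this.
Their proofs are already short, and we do not claim to simplify them.
Appendix~\ref{app:mono} records them for completeness.

\begin{remark}[Comparison with earlier proofs]
In~\cite{WWW24}, the bounds~\eqref{eq:main} are assembled from monotonicity
and selective monotonicity (Theorems~2 and~5 there), subadditivity
(Proposition~13), additivity of $E^u_{\min}$ (Proposition~15, of which only
the easy half is needed), and a lower bound for private states
(Proposition~21 and Corollary~22). The last ingredient takes the most work.
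It starts from the theorem that every private state is a twisted maximally
entangled state~\cite{HHHO05,HHHO09}, describes all extensions of such a
state, untwists the second marginal, and evaluates a mutual information.

Later work uses the privacy test, which is built from the same twisting
unitary (see~\cite{WTB17}). Singh and Wilde used it to distinguish a state
from the second marginals of its extensions~\cite{SW25}. Inner products
between twisted states with different Bobs were estimated
in~\cite[proof of Theorem~1]{SHPW25}. The closest result to our
estimate~\eqref{eq:overlap} is due to Wilde~\cite[Section~3.3]{Wil26}, who
showed that two privacy tests with disjoint receivers have overlap exactly
$1/K$. His calculation is short once the twisted normal form is available.
Also, for one success and one failure outcome, our
inequality~\eqref{eq:min} is essentially~\cite[Lemma~1]{SW26}.

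Our contribution is therefore the proof. It removes the normal form, and
with it the twisting unitaries, the privacy test, and the separate
bookkeeping of key and shield systems. It also replaces the chain of
properties of $E^u$ and $E^u_{\min}$ by one measurement. Three of its ideas
are borrowed. Lemma~\ref{lem:branch} is the observation behind the
monotonicity proofs of~\cite{WWW24}. Equation~\eqref{eq:KL} is the
Knill--Laflamme way~\cite{KL97} of saying that an environment learns
nothing. Bounding a product of projectors through the orthogonal outcomes of
two separated parties is a device from monogamy games~\cite{TFKW13}. All
three steps are proved below.
\end{remark}

\section{Preliminaries}

\subsection{Notations}

All systems are finite dimensional, and logarithms are to base two. We omit
identity factors in tensor products and write $\|\cdot\|$ for the operator
norm and for the Euclidean norm of a vector. The projector onto the support
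of a state $\rho$ is $\Pi^\rho$. The maximally mixed state is $\pi$, and
$\Phi^d$ is the standard maximally entangled state of Schmidt rank $d$.
Systems $B_1$ and $B_2$ are copies of $B$, and we identify states on $AB_1$
or $AB_2$ with states on $AB$.

\subsection{Quantum divergences}

The relative entropy and the min-relative entropy of two states are
\begin{equation}
D(\rho\|\sigma)\coloneqq\tr[\rho(\log\rho-\log\sigma)],
\qquad
D_{\min}(\rho\|\sigma)\coloneqq-\log\tr[\Pi^\rho\sigma],
\end{equation}
where $D(\rho\|\sigma)=+\infty$ unless $\Pi^\rho\le\Pi^\sigma$. The
definition gives $D(\rho^{\ox n}\|\sigma^{\ox n})=nD(\rho\|\sigma)$. The
only result that we quote in the proof of~\eqref{eq:main} is data processing
for measurements~\cite{Lin75}: if $M_x\ge0$ and $\sum_xM_x=\1$, then
\begin{equation}\label{eq:DP}
D(\rho\|\sigma)\ \ge\
\sum_x\tr[M_x\rho]\,\log\frac{\tr[M_x\rho]}{\tr[M_x\sigma]}.
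\end{equation}
As usual, $0\log(0/q)=0$ for $q\ge0$, and $p\log(p/0)=+\infty$ for $p>0$.

\subsection{Unextendible entanglement and two-extendible operations}

The following definitions are those of~\cite{WWW24}. To a state $\rho_{AB}$
one associates the set
\begin{equation}
\cF_\rho\coloneqq
\{\omega_{AB_2}:\ \omega_{AB_1B_2}\text{ is a state with }
\omega_{AB_1}=\rho\}
\end{equation}
and the two measures
\begin{equation}
E^u(\rho)\coloneqq\frac12\inf_{\sigma\in\cF_\rho}D(\rho\|\sigma),
\qquad
E^u_{\min}(\rho)\coloneqq\frac12\inf_{\sigma\in\cF_\rho}D_{\min}(\rho\|\sigma).
\end{equation}

A \emph{selective two-extendible operation} is a family
$\{\cE^y_{AB\to A'B'}\}_y$ of completely positive maps with trace-preserving
sum, such that each $\cE^y$ has a completely positive extension
$\widehat\cE^y_{AB_1B_2\to A'B_1'B_2'}$ that is covariant under swapping the
two Bobs and satisfies
\begin{equation}\label{eq:marginals}
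\tr_{B_2'}\circ\,\widehat\cE^y=\cE^y\circ\tr_{B_2},
\qquad
\tr_{B_1'}\circ\,\widehat\cE^y=\cE^y\circ\tr_{B_1}.
\end{equation}
(By covariance, either identity implies the other.) A \emph{two-extendible
channel} is such an operation with a single outcome. Local operations with
classical communication from Alice to Bob (1-LOCC), with the outcome $y$
produced by Alice, are included: she sends her message to both Bobs, and
each applies the same channel.

\begin{lemma}[Branches]\label{lem:branch}
Let $\{\cE^y\}_y$ be a selective two-extendible operation, let
$\sigma\in\cF_\rho$, and suppose that $p_y\coloneqq\tr[\cE^y(\rho)]>0$. Put
$\rho_y\coloneqq\cE^y(\rho)/p_y$ and $\sigma_y\coloneqq\cE^y(\sigma)/p_y$.
Then $\sigma_y\in\cF_{\rho_y}$.
\end{lemma}

\begin{proof}
Let $\omega_{AB_1B_2}$ be a state with marginals $\rho$ and $\sigma$.
By~\eqref{eq:marginals}, the positive operator $\widehat\cE^y(\omega)/p_y$
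has marginals $\rho_y$ and $\sigma_y$. In particular, it has trace one.
\end{proof}

\section{Unextendibility of private states}\label{sec:private}

A state is private if local measurements turn it into a shared uniform key
that is independent of the purifying system~\cite{HHHO05,HHHO09}. Here $A$
and $B$ denote everything that Alice and Bob hold.

\begin{definition}[Private state]\label{def:private}
A state $\gamma_{AB}$ is private with $K$ key values if there are projective
measurements $\{P_i\}_{i=1}^K$ on $A$ and $\{Q_j\}_{j=1}^K$ on $B$ such that
every purification $\psi_{ABE}$ of $\gamma$ satisfies
\begin{equation}\label{eq:private}
\tr_{AB}[P_iQ_j\,\psi_{ABE}]=\frac{\delta_{ij}}{K}\,\psi_E
\qquad\text{for all } i,j.
\end{equation}
\end{definition}

The definition used in~\cite{WWW24} is the case in which $P_i$ and $Q_i$
have the form $\proj{i}_{\mathrm{key}}\ox\1_{\mathrm{shield}}$. Note that
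every state is private with $K=1$, so a failed run of a protocol needs no
separate treatment.

\begin{lemma}[Monogamy]\label{lem:monogamy}
If $\gamma_{AB}$ is private with $K$ key values and $\sigma\in\cF_\gamma$,
then $\tr[\Pi^\gamma\sigma]\le K^{-2}$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi^\gamma$, and let $\gamma=\sum_a\lambda_a\proj{a}$ be a
spectral decomposition with all $\lambda_a>0$. For the purification
$\sum_a\sqrt{\lambda_a}\ket{a}_{AB}\ket{a}_E$, the $(a,b)$ entry
of~\eqref{eq:private} reads
$\sqrt{\lambda_a\lambda_b}\,\bra{b}P_iQ_j\ket{a}
=\delta_{ij}\delta_{ab}\lambda_a/K$. That is,
\begin{equation}\label{eq:KL}
\Pi\,P_iQ_j\,\Pi=\frac{\delta_{ij}}{K}\,\Pi .
\end{equation}
Since $P_iQ_j$ is a projector, this forces $P_iQ_j\Pi=0$ for $i\ne j$.
Summing over $j$, here and in~\eqref{eq:KL}, we obtain
\begin{equation}\label{eq:two-facts}
P_i\Pi=Q_iP_i\Pi,
\qquad
\|P_i\Pi\|^2=\|\Pi P_i\Pi\|=\frac1K .
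\end{equation}

Now work on $AB_1B_2$. For $r=1,2$, let $\Pi_r$ be the copy of $\Pi$ on
$AB_r$, and let $Q_i^{(r)}$ be the copy of $Q_i$ on $B_r$. Split the product
of the two projectors according to Alice's key value:
\begin{equation}
\Pi_2\Pi_1=\sum_iT_i,
\qquad
T_i\coloneqq\Pi_2P_i\Pi_1=(P_i\Pi_2)^\dagger(P_i\Pi_1).
\end{equation}
The second identity in~\eqref{eq:two-facts} gives $\|T_i\|\le1/K$. The first
gives $T_i=Q_i^{(1)}T_i$, because $Q_i^{(1)}$ and $\Pi_2$ act on different
systems. In the same way, its adjoint gives $T_i=T_iQ_i^{(2)}$. Thus the
$T_i$ have mutually orthogonal ranges, and every vector $v$ satisfies
\begin{equation}\label{eq:overlap}
\|\Pi_2\Pi_1v\|^2
=\sum_i\|T_iQ_i^{(2)}v\|^2
\le\frac1{K^2}\sum_i\|Q_i^{(2)}v\|^2
=\frac{\|v\|^2}{K^2}.
\end{equation}
A state $\omega_{AB_1B_2}$ with marginals $\gamma$ and $\sigma$ has
$\tr[\Pi_1\omega]=1$, so that $\omega=\Pi_1\omega\Pi_1$. Hence
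$\tr[\Pi\sigma]=\tr[\Pi_1\Pi_2\Pi_1\,\omega]\le K^{-2}$.
\end{proof}

\section{Bounds for secret key and entanglement distillation}

\subsection{Probabilistic and exact secret key distillation}\label{sec:key}

We recall the two figures of merit from~\cite{WWW24}.

\begin{definition}
For $k>0$, the overhead $K_{\mathrm{ov},2}(\rho,k)$ is the infimum of $n/p$
over all $n\ge1$ and all selective two-extendible operations on
$\rho^{\ox n}$ whose successful outcomes have total probability $p>0$ and
leave a private state with $2^k$ key values. The exact distillable key is
\begin{equation}
K_{\textup{2-EXT}}(\rho)\coloneqq
\liminf_{n\to\infty}\frac1nK^{(1)}_{\textup{2-EXT}}(\rho^{\ox n}),
\end{equation}
where $K^{(1)}_{\textup{2-EXT}}(\tau)$ is the supremum of $\log K$ such that
some two-extendible channel maps $\tau$ to a private state with $K$ key
values.
\end{definition}

\begin{theorem}[Distillation bounds]\label{thm:main}
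Let $\rho_{AB}$ be a finite-dimensional state, and apply a selective
two-extendible operation $\{\cE^y\}_y$ to $\rho^{\ox n}$. Suppose that each
outcome $y$ of probability $p_y>0$ leaves a private state $\gamma_y$ with
$K_y\ge1$ key values. Then, with sums taken over these outcomes,
\begin{align}
\sum_yp_y\log K_y&\ \le\ nE^u(\rho),\label{eq:rel}\\
\sum_yp_yK_y^{-2}&\ \ge\ 2^{-2nE^u_{\min}(\rho)}.\label{eq:min}
\end{align}
In particular, both bounds in~\eqref{eq:main} hold for every such
$\rho_{AB}$ and every $k>0$, with the conventions
$k/0=\inf\emptyset=+\infty$.
\end{theorem}

\begin{proof}
Fix $\sigma\in\cF_\rho$. Taking $n$ copies of an extension shows that
$\sigma^{\ox n}\in\cF_{\rho^{\ox n}}$. Define
\begin{equation}
M_y\coloneqq(\cE^y)^\dagger(\Pi^{\gamma_y}),
\qquad
M_\perp\coloneqq\1-\sum_yM_y .
\end{equation}
These operators form a measurement, because
$0\le M_y\le(\cE^y)^\dagger(\1)$ and the sum of all the maps $\cE^y$
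preserves the trace. Its statistics are
\begin{equation}\label{eq:stats}
\tr[M_y\rho^{\ox n}]=p_y,
\qquad
\tr[M_\perp\rho^{\ox n}]=0,
\qquad
q_y\coloneqq\tr[M_y\sigma^{\ox n}]\le\frac{p_y}{K_y^2}.
\end{equation}
The two equalities follow from $\cE^y(\rho^{\ox n})=p_y\gamma_y$. For the
inequality, Lemma~\ref{lem:branch} gives
$\cE^y(\sigma^{\ox n})/p_y\in\cF_{\gamma_y}$, and
Lemma~\ref{lem:monogamy} applies.

Inserting~\eqref{eq:stats} into~\eqref{eq:DP}, we find that
\begin{equation}
nD(\rho\|\sigma)\ \ge\ \sum_yp_y\log\frac{p_y}{q_y}\ \ge\ 2\sum_yp_y\log K_y .
\end{equation}
Moreover, $0\le M_\perp\le\1$ and $\tr[M_\perp\rho^{\ox n}]=0$ imply
$M_\perp\le\1-(\Pi^\rho)^{\ox n}$, and so
\begin{equation}
\bigl(\tr[\Pi^\rho\sigma]\bigr)^n\ \le\ \sum_yq_y\ \le\ \sum_yp_yK_y^{-2}.
\end{equation}
Optimizing over $\sigma\in\cF_\rho$ proves~\eqref{eq:rel}
and~\eqref{eq:min}.

For the overhead, take $K_y=2^k$ on success and $K_y=1$ on failure.
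Then~\eqref{eq:rel} reads $pk\le nE^u(\rho)$, which is the first bound
in~\eqref{eq:main}. For a channel there is one outcome, and~\eqref{eq:min}
reads $\log K\le nE^u_{\min}(\rho)$. As this holds for every $n$, the second
bound follows.
\end{proof}

\subsection{Probabilistic and exact entanglement distillation}\label{sec:ent}

Define $E_{\mathrm{ov},2}$ and $E_{\text{2-EXT}}$ in the same way as
$K_{\mathrm{ov},2}$ and $K_{\text{2-EXT}}$, but with $\Phi^K$ as the
required output. Since $\Phi^K$ is pure, it is in a product state with any
purifying system, and it satisfies Definition~\ref{def:private} with
$P_i=\proj{i}_A$ and $Q_i=\proj{i}_B$. Theorem~\ref{thm:main} therefore
contains Corollaries~25 and~26 of~\cite{WWW24}.

\begin{corollary}\label{cor:ent}
For every finite-dimensional state $\rho_{AB}$ and every integer $m\ge1$,
\begin{equation}
E_{\mathrm{ov},2}(\rho,m)\ge\frac{m}{E^u(\rho)},
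\qquad
E_{\textup{2-EXT}}(\rho)\le E^u_{\min}(\rho).
\end{equation}
\end{corollary}

All of these bounds remain valid for the smaller class of 1-LOCC operations.

\subsection{Example}\label{sec:example}

\textbf{Erased states:} For $0\le\varepsilon<1$, let
\begin{equation}
\rho^\varepsilon_{AB}\coloneqq
(1-\varepsilon)\Phi^2_{AB}+\varepsilon\proj{e}_A\ox\pi_B,
\end{equation}
where $\ket{e}$ is orthogonal to Alice's qubit space. The product extension
$\rho^\varepsilon_{AB_1}\ox\pi_{B_2}$ gives
\begin{equation}
E^u(\rho^\varepsilon)
\le\tfrac12D(\rho^\varepsilon_{AB}\|\rho^\varepsilon_A\ox\pi_B)
=\tfrac12(1-\varepsilon)\log4=1-\varepsilon .
\end{equation}
On the other hand, Alice can test one copy for $\ket{e}$ and announce the
result, which leaves $\Phi^2$ with probability $1-\varepsilon$. Writing
$E_{\mathrm{ov}}$ for the 1-LOCC overhead and using
Corollary~\ref{cor:ent}, we get
\begin{equation}
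\frac1{1-\varepsilon}
\ge E_{\mathrm{ov}}(\rho^\varepsilon,1)
\ge E_{\mathrm{ov},2}(\rho^\varepsilon,1)
\ge\frac1{E^u(\rho^\varepsilon)}
\ge\frac1{1-\varepsilon}.
\end{equation}
Hence equality holds throughout. This recovers Proposition~27 and Theorem~28
of~\cite{WWW24} without describing the extensions of $\rho^\varepsilon$.

\section{Concluding remarks}

The bounds~\eqref{eq:main} rest on the two identities
in~\eqref{eq:two-facts}, which express the two requirements on a key.
Agreement between Alice and Bob makes $\Pi_2\Pi_1$ an orthogonal sum of
blocks, and secrecy bounds the norm of each block by $1/K$. Any distillation
protocol then supplies a measurement that distinguishes $\rho^{\ox n}$ from
$\sigma^{\ox n}$, simultaneously for all $\sigma\in\cF_\rho$.

Like the theorems of~\cite{WWW24}, our argument concerns outputs that are
exactly private. Bounds that tolerate an error have been obtained with
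privacy tests in~\cite{SW25,SHPW25}, and we have not treated that setting.

\appendix

\section{Proof of the monotonicity theorems}\label{app:mono}

This appendix condenses the argument of~\cite[Theorems~2 and~5]{WWW24}. It
is not used in the main text.

Let $\mathbf D$ be a function of two states that does not increase under
channels, and put
$\mathbf E^u(\rho)\coloneqq\frac12\inf_{\sigma\in\cF_\rho}\mathbf D(\rho\|\sigma)$.
For $1<\alpha<\infty$ and $\Pi^\rho\le\Pi^\sigma$, the Petz, sandwiched, and
geometric R\'enyi divergences are $\frac1{\alpha-1}\log G(\rho\|\sigma)$,
where $G(\rho\|\sigma)$ is, respectively,
\begin{equation}
\tr[\rho^\alpha\sigma^{1-\alpha}],
\qquad
\tr\bigl[(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,
\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\bigr],
\qquad
\tr\bigl[\sigma(\sigma^{-1/2}\rho\,\sigma^{-1/2})^\alpha\bigr].
\end{equation}
They equal $+\infty$ if the support condition fails, and the orders
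$\alpha=1$ and $\alpha=\infty$ are defined as limits. They do not increase
under channels for $\alpha\in[1,2]$ (Petz~\cite{Pet86}), for
$\alpha\in[1,\infty]$ (sandwiched~\cite{FL13}), and for $\alpha\in[1,2]$
(geometric~\cite{HM17}).

\begin{proposition}[Monotonicity~\cite{WWW24}]
For every two-extendible channel $\cE$, we have
$\mathbf E^u(\rho)\ge\mathbf E^u(\cE(\rho))$. If $\mathbf D$ is one of the
three R\'enyi divergences, with $\alpha$ in the range just listed, then
every selective two-extendible operation satisfies
$\mathbf E^u(\rho)\ge\sum_{y:p_y>0}p_y\mathbf E^u(\rho_y)$, in the notation
of Lemma~\ref{lem:branch}.
\end{proposition}

\begin{proof}
Let $\sigma\in\cF_\rho$. For a channel, Lemma~\ref{lem:branch} gives
$\mathbf D(\rho\|\sigma)\ge\mathbf D(\cE(\rho)\|\cE(\sigma))
\ge2\mathbf E^u(\cE(\rho))$.

For the second claim we may assume that $\Pi^\rho\le\Pi^\sigma$. Each $G$ is
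additive over direct sums and jointly homogeneous of degree one.
By~\eqref{eq:marginals}, outcomes with $p_y=0$ also have
$\cE^y(\sigma)=0$. Data processing under $\sum_y\cE^y(\cdot)\ox\proj{y}$ and
the arithmetic--geometric mean inequality therefore give
\begin{equation}
G(\rho\|\sigma)\ \ge\ \sum_{y:p_y>0}p_y\,G(\rho_y\|\sigma_y)
\ \ge\ \prod_{y:p_y>0}G(\rho_y\|\sigma_y)^{p_y}.
\end{equation}
Thus $\mathbf D(\rho\|\sigma)\ge\sum_{y:p_y>0}p_y\mathbf D(\rho_y\|\sigma_y)$
for the finite orders $\alpha>1$ in the range. The remaining orders follow
by taking limits with the states held fixed. By Lemma~\ref{lem:branch}, the
right-hand side is at least $2\sum_{y:p_y>0}p_y\mathbf E^u(\rho_y)$. Taking
the infimum over $\sigma$ proves both claims.
\end{proof}

\end{document}
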